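# EXACT REGIONS FOR THE VERTICES OF A PIECEWISE LINEAR PATH WITH $n$ TURNS UNDER BOUNDS ON TURN ANGLES AND SEGMENT LENGTHS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study polygonal lines that join two points $A,B\in\mathbb R^d$, $d\ge2$, and have $n$ interior vertices. Each turn angle has its own bound $\varphi_i\in(0,\pi]$, and each segment length lies in its own interval $[a_i,b_i]$. For every $k$ we determine exactly the region filled by the $k$-th vertex (Theorem 1). The sum of the angle bounds is unrestricted, and the answer involves extrema over a fixed number of scalar variables, whatever the value of $n$. Nefedov's theorem, which concerns free lengths and a common bound $\varphi$ with $n\varphi\le\pi$, follows with an explicit improvement, and his region is the limit of ours as the length bounds are removed (Lemma 1). We also give a rule that generates all admissible lines vertex by vertex without dead ends (Theorem 2). For equal bounds with $n\varphi\le\pi$ the extrema are evaluated in elementary terms.

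**Keywords:** polygonal line, turn angle, span length, vertex region, reachable set, arm lemma.

## Introduction

A route built from straight spans is usually subject to two kinds of limits. It cannot turn sharply, and its spans can be neither too long nor too short. Before optimizing over such routes, one needs to know where their vertices can lie.

Let $d\ge2$, $n\ge1$, $A,B\in\mathbb R^d$, $A\ne B$. Angles between vectors are unoriented and lie in $[0,\pi]$; the angle with the zero vector is $0$. A polygonal line with vertices $B^{(0)}=A,B^{(1)},\dots,B^{(n)},B^{(n+1)}=B$ is **admissible** if

$$\angle\big(B^{(i+1)}-B^{(i)},B^{(i)}-B^{(i-1)}\big)\le\varphi_i,\quad i=1,\dots,n,\tag{0.1}$$

$$a_i\le|B^{(i+1)}-B^{(i)}|\le b_i,\quad i=0,\dots,n.\tag{0.2}$$

Here $\varphi_i\in(0,\pi]$ and $0<a_i\le b_i<\infty$ are given. Let $\boldsymbol V_k$ be the set of points that occur as $B^{(k)}$ in an admissible line. Put

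$$\Psi(C)=\angle(B-C,C-A),\qquad \boldsymbol S(A,B,\theta)=\{C\notin\{A,B\}\mid\Psi(C)<\theta\}.$$

Nefedov [1, Theorem 1] proved that for $d=2$, $n\ge2$, $\varphi_i=\varphi$ and $n\varphi<\pi$, condition (0.1) forces all interior vertices into $\boldsymbol S(A,B,n\varphi)$. He also showed that, with free lengths, the first vertex fills this set. In [2] he treated $d=3$ and $n\varphi\le\pi$, and noted that the reasoning extends to higher dimensions. For $n\varphi>\pi$ the region of [1, 2] is the whole space without $A,B$. Both papers mention bounds on span lengths as a practical constraint and leave them untreated (see [1, Remark 0.2]). Here we find $\boldsymbol V_k$ for all data in (0.1), (0.2).

The answer uses functions attached to a block of consecutive segments. An **arm** $\mathcal A$ is a list of length bounds $0\le a_i\le b_i$, $i=0,\dots,m$, for its links, and of bounds $\varphi_i\in[0,\pi]$, $i=1,\dots,m$, for the turn between links $i-1$ and $i$. Write $x_+=\max\{x,0\}$ and

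$$\Phi_0=0,\quad\Phi_i=\varphi_1+\dots+\varphi_i,\quad\Phi=\Phi_m,\quad R=b_0+\dots+b_m,$$

$$c(x)=\cos\min\{|x|,\pi\},\qquad w_i(t)=\min\{1,(t-i)_+\},\quad t\in[0,m+1].$$

If each link is traversed in unit time, $w_i(t)$ is the fraction of link $i$ passed by time $t$. Define

$$F(t,s)=\sum_{i=0}^m(1-w_i(t))\min\{a_ic(\Phi_i-s),\,b_ic(\Phi_i-s)\},\qquad\rho(t)=\Big(\max_{s\in\mathbb R}F(t,s)\Big)_+,\tag{0.3}$$

and abbreviate $F(s)=F(0,s)$, $\rho=\rho(0)$. For a vector of lengths $\ell=(\ell_0,\dots,\ell_m)$ define

$$G_\ell(t;r,\alpha)=\max_{\omega\in[0,\pi]}\Big[\sum_{i=0}^mw_i(t)\,\ell_i\cos\big((\omega-\Phi_i)_+\big)-r\,c(\omega+\alpha)\Big].\tag{0.4}$$

For $\lambda\in[0,m+1]$ let $\ell(\lambda)$ have coordinates $b_i-w_i(\lambda)(b_i-a_i)$. In this vector the early links are as short as possible and the late ones as long as possible.

For $r\in[\rho,R]$, $r>0$, the **angle functions** of the arm are

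$$\alpha^+(r)=\min\Big\{\pi,\ \inf\Big\{s+\arccos\frac{F(s)}r\ \Big|\ s\in[-\pi,\Phi],\ F(s)>-r\Big\}\Big\},\tag{0.5}$$

$$\alpha^-(r)=\min\Big\{\alpha\in[0,\pi]\ \Big|\ \max_{\lambda}\min_{t}\big[G_{\ell(\lambda)}(t;r,\alpha)-\rho(t)\big]\ge0\Big\},\tag{0.6}$$

where $\lambda,t\in[0,m+1]$ and $\inf\emptyset=+\infty$. If $\rho=0$, put $\alpha^-(0)=0$, $\alpha^+(0)=\pi$. Section 1 shows that these numbers are well defined. They are the extreme angles between the first link and a chord of length $r$.

The vertex $B^{(k)}$ splits the data (0.1), (0.2) into two arms, each renumbered from $0$:

- the **backward arm**, formed by segments $k-1,\dots,0$ in this order, whose quantities we denote by $\rho_k',R_k',\alpha_k^\pm$;
- the **forward arm**, formed by segments $k,\dots,n$, whose quantities we denote by $\rho_k,R_k,\beta_k^\pm$.

**Theorem 1.** *Let $1\le k\le n$, $C\in\mathbb R^d$, $p=|C-A|$, $q=|B-C|$. Then $C\in\boldsymbol V_k$ if and only if $p\in[\rho_k',R_k']$, $q\in[\rho_k,R_k]$, and the numbers $\alpha^\pm=\alpha_k^\pm(p)$, $\beta^\pm=\beta_k^\pm(q)$ satisfy the following condition.*

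1. *For $d\ge3$:*
$$\max\{\alpha^--\beta^+,\ \beta^--\alpha^+\}-\varphi_k\le\Psi(C)\le\min\{\alpha^++\beta^+,\ 2\pi-\alpha^--\beta^-\}+\varphi_k.\tag{0.7}$$
2. *For $d=2$: for some $\varepsilon_1,\varepsilon_2\in\{-1,1\}$,*
$$\Psi(C)\in\varepsilon_1[\alpha^-,\alpha^+]+\varepsilon_2[\beta^-,\beta^+]+[-\varphi_k,\varphi_k]+2\pi\mathbb Z.\tag{0.8}$$

Theorem 1 is proved in Section 2.

**Remark 0.1.** With free lengths the spatial region is obtained by rotating the planar one about $AB$ [2]. Under (0.2) this fails. Take $n=3$, $k=2$, $a_i=b_i=1$, $\varphi_1=\varphi_3=\pi/3$, $\varphi_2=\pi/12$, and points with $p=q=\sqrt3$, $\Psi(C)=\pi/6$. Each arm forms an isosceles triangle with its chord, so $\alpha^\pm=\beta^\pm=\pi/6$. Then (0.7) holds and (0.8) does not.

**Remark 0.2.** If $p\ge\sum_{i<k}a_i$ and $q\ge\sum_{i\ge k}a_i$, both arms can be straight, so $\alpha^-=\beta^-=0$. Both (0.7) and (0.8) then reduce to $\Psi(C)\le\alpha^++\beta^++\varphi_k$. For the span constraint of [1, Remark 0.2], which has no lower bound, the vertex region is the increasing union of the sets $\boldsymbol V_k$ as $a_i\downarrow0$.

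The next statement compares Theorem 1 with [1, 2].

**Lemma 1.** *Let $n\ge2$, $1\le k\le n$ and $\Theta=\varphi_1+\dots+\varphi_n\le\pi$. Put*

$$h_k'=\sum_{i=1}^{k-1}a_i\sin(\varphi_1+\dots+\varphi_i),\qquad h_k=\sum_{i=k}^{n-1}a_i\sin(\varphi_{i+1}+\dots+\varphi_n).$$

1. *The vertices of an admissible line are pairwise distinct, and every $C\in\boldsymbol V_k$ satisfies*
$$\Psi(C)\le\Theta-\arcsin\frac{h_k'}{|C-A|}-\arcsin\frac{h_k}{|B-C|}<\Theta.\tag{0.9}$$
2. *Each $C\in\boldsymbol S(A,B,\Theta)$ belongs to $\boldsymbol V_k$ once all $a_i$ are small enough and all $b_i$ are large enough.*

Lemma 1 is proved in Section 3. Any line with nonzero segments satisfies (0.2) with $a_i=b_i$ equal to its own lengths. So for $n\ge2$ part 1 contains and sharpens Theorem 1 of both [1] and [2]. For $n=1$ those theorems restate (0.1).

**Theorem 2.** *Given $B^{(0)}=A,B^{(1)},\dots,B^{(j-1)}$, let $\boldsymbol T_j$ be the set of points $C$ such that, with $q=|B-C|$,*

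$$a_{j-1}\le|C-B^{(j-1)}|\le b_{j-1},\qquad\angle\big(C-B^{(j-1)},B^{(j-1)}-B^{(j-2)}\big)\le\varphi_{j-1},\tag{0.10}$$

$$\rho_j\le q\le R_j,\qquad\beta_j^-(q)-\varphi_j\le\angle\big(B-C,C-B^{(j-1)}\big)\le\beta_j^+(q)+\varphi_j.\tag{0.11}$$

*The angle condition in (0.10) is omitted for $j=1$. For $1\le k\le n$, the points $B^{(1)},\dots,B^{(k)}$ are the first $k$ interior vertices of an admissible line if and only if $B^{(j)}\in\boldsymbol T_j$ for $j=1,\dots,k$. In particular, for $k<n$ any such choice leaves $\boldsymbol T_{k+1}$ nonempty.*

Theorem 2 is proved in Section 4. Section 5 evaluates (0.5) and (0.6) for equal bounds with $n\varphi\le\pi$.

**Remark 0.3.** Several earlier results concern a single arm. The Cauchy–Schur lemma bounds its chord from below when the lengths are fixed and the comparison curve is convex [3–5]. The lower estimate in Statement 1.2 uses the projection argument from Chern's proof of that lemma (see [3, 4]). Cockayne and Hall [6] found the set reachable by plane curves of given length with a constant curvature bound. Its spatial version is a solid of revolution [7], and Statement 1.1 is a discrete counterpart of that fact. Bastien [8] gives a method for constructing the workspace boundary of a planar arm with rigid links. Shortest polygonal paths with turn and length constraints are studied in [9]. The averaging of Gram matrices in Statement 1.3 is a standard device of semidefinite relaxation; see [10] for such relaxations of chains with joint limits. All facts about arms needed here are proved below.

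## 1. Preliminary information

### 1.1. Positions of an arm

Write $E(\theta)=(\cos\theta,\sin\theta)$. A **position** of an arm $\mathcal A$ consists of lengths $\ell_i\in[a_i,b_i]$ and unit vectors $u_i\in\mathbb R^d$ with $\angle(u_{i-1},u_i)\le\varphi_i$. A link of length zero keeps its direction. The **chord** of the position is $\sum_i\ell_iu_i$.

For $r\ge0$ let $I(r)$ be the set of angles $\angle(u_0,v)$, taken over all positions and all unit vectors $v$ such that the chord equals $rv$. This set is compact, and $I(0)$ is either empty or $[0,\pi]$.

Two pairs of unit vectors with the same angle differ by an orthogonal map. Hence, for unit vectors $u,v$,

$$\text{some position has }u_0=u\text{ and chord }rv\iff\angle(u,v)\in I(r).\tag{1.1}$$

Let $\eta=\angle(u,v)$. When $u_0$ runs over the unit vectors within angle $\varphi$ of $u$, the angle $\angle(u_0,v)$ runs over $[\eta-\varphi,\eta+\varphi]\cap[0,\pi]$. This holds for every $d\ge2$. Therefore

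$$\text{some position has }\angle(u,u_0)\le\varphi\text{ and chord }rv\iff\operatorname{dist}\big(\angle(u,v),I(r)\big)\le\varphi.\tag{1.2}$$

For $m\ge1$ let $\mathcal A'$ be the arm obtained by deleting link $0$ and the bound $\varphi_1$. We denote its sets and functions by $I'$, $G'$.

**Statement 1.1.** *The sets $I(r)$ do not depend on $d\ge2$.*

***Proof.*** This is clear for $m=0$. Let $m\ge1$, and fix unit vectors with $\angle(u_0,v)=\alpha$. For $x\in[a_0,b_0]$ write $rv-xu_0=r'v'$ with $r'\ge0$ and $|v'|=1$, taking $v'=u_0$ if $r'=0$. The numbers $r'$ and $\eta=\angle(u_0,v')$ depend only on $r,\alpha,x$. By (1.1) and (1.2), $\alpha\in I(r)$ exactly when $\operatorname{dist}(\eta,I'(r'))\le\varphi_1$ for some $x$. Induction on $m$ finishes the proof. □

### 1.2. The length of the chord and the largest angle

The $i$-th term of $F(s)$ is nondecreasing for $s\le\Phi_i$ and nonincreasing for $s\ge\Phi_i$. Thus $F$ is nondecreasing on $(-\infty,0]$ and attains its maximum on $[0,\Phi]$. Put

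$$M(\ell)=\max_{s\in\mathbb R}\sum_i\ell_i\,c(\Phi_i-s).$$

This is a convex function of $\ell$.

**Statement 1.2.** *$I(r)\ne\emptyset$ if and only if $\rho\le r\le R$.*

***Proof.*** We may work in the plane. There the positions with a given $u_0$ are parametrized by a box of lengths and signed turns. So the chord lengths fill an interval $[r_0,R]$, and we must show that $r_0=\rho$.

Take any position, with chord $z$. Joining consecutive $u_i$ by shortest arcs gives unit vectors $\nu(s)$, $s\in[0,\Phi]$, with

$$\nu(\Phi_i)=u_i,\qquad\angle(\nu(s),\nu(s'))\le|s-s'|.\tag{1.3}$$

Then $|z|\ge\langle z,\nu(s)\rangle\ge\sum_i\ell_ic(\Phi_i-s)\ge F(s)$. Hence $|z|\ge M(\ell)$ and $r_0\ge\rho$.

Now fix $\ell$, and let $s$ attain $M(\ell)$. Let $\theta_i$ be the point of $[-\pi,\pi]$ nearest to $\Phi_i-s$. The function $c$ is continuously differentiable, and vanishing of the derivative at $s$ gives $\sum_i\ell_i\sin\theta_i=0$. Also $|\theta_i-\theta_{i-1}|\le\varphi_i$. Therefore

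$$u_i=E(\theta_i)\ \text{ is a position with chord }\ M(\ell)E(0).\tag{1.4}$$

If $M(\ell)<0$, multiply all $\varphi_i$ by $\mu\in[0,1]$. The value $M(\ell)$ depends continuously on $\mu$ and equals $\sum_i\ell_i\ge0$ at $\mu=0$. It therefore vanishes for some $\mu$, and (1.4) gives a position with zero chord. Thus for fixed $\ell$ the least chord length is $M(\ell)_+$.

If $r_0=0$, we are done. Otherwise choose $\ell$ with $M(\ell)=r_0$ and take the position (1.4). With the directions held fixed, the derivative of its chord length with respect to $\ell_i$ is $\cos\theta_i=c(\Phi_i-s)$. By minimality, $\ell_i=a_i$ when this number is positive, and $\ell_i=b_i$ when it is negative. Hence $r_0=F(s)\le\rho$. □

**Statement 1.3.** *For $r\in[\rho,R]$ the set $I(r)$ is a closed interval.*

***Proof.*** Let $I_\ell(r)$ be the corresponding set when the lengths are fixed at $\ell$. Take two positions $(u_i')$, $(u_i'')$ with these lengths and with chords $rv'$, $rv''$. For $\mu\in[0,1]$ form the unit vectors

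$$u_i=\big(\sqrt\mu\,u_i',\sqrt{1-\mu}\,u_i''\big),\qquad v=\big(\sqrt\mu\,v',\sqrt{1-\mu}\,v''\big)$$

in $\mathbb R^{2d}$. Their inner products are convex combinations of the original ones. So $(u_i)$ is a position with chord $rv$, and $\langle u_0,v\rangle$ takes every value between $\langle u_0',v'\rangle$ and $\langle u_0'',v''\rangle$. By Statement 1.1, $I_\ell(r)$ is an interval.

By Statement 1.2 it is nonempty exactly for $\ell$ in the convex set

$$\Big\{\ell\in\prod_i[a_i,b_i]\ \Big|\ M(\ell)\le r\le\sum_i\ell_i\Big\}.$$

The compact set $\{(\ell,\alpha)\mid\alpha\in I_\ell(r)\}$ projects onto this convex set with connected fibres, so it is connected. Its other projection is $I(r)$. □

**Statement 1.4.** *If $r\in[\rho,R]$ and $r>0$, then $\max I(r)=\alpha^+(r)$.*

***Proof.*** Let $\alpha\in[0,\pi]$. Attach in front of the arm a link of length exactly $r$, followed by a turn with bound $\pi-\alpha$. Calling the direction of this link $-v$, we see that the extended arm has a position with zero chord if and only if $\max I(r)\ge\alpha$.

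Apply Statement 1.2 to the extended arm, shifting its cumulative angles so that they become $\alpha-\pi,\Phi_0,\dots,\Phi_m$. For $s\ge\alpha-\pi$ we have $c(\alpha-\pi-s)=-\cos((\alpha-s)_+)$. Hence $\max I(r)\ge\alpha$ is equivalent to

$$F(s)\le r\cos\big((\alpha-s)_+\big)\quad\text{for all }s\in[\alpha-\pi,\Phi].\tag{1.5}$$

Note that $F\le\rho\le r$. For a given $s\ge\alpha-\pi$, the inequality in (1.5) is automatic if $F(s)\le-r$. Otherwise it says that $\alpha\le s+\arccos(F(s)/r)$. Moreover, (1.5) gives $F(\alpha-\pi)\le-r$, and then $F(s)\le-r$ for all $s<\alpha-\pi$ by monotonicity. So (1.5) is equivalent to $\alpha\le\alpha^+(r)$. □

### 1.3. The smallest angle

For a position let $P(t)=\sum_iw_i(t)\ell_iu_i$ be the point reached at time $t$. Let $\mathcal A(t)$ be the arm in which the bounds $a_i,b_i$ are multiplied by $1-w_i(t)$. By Statement 1.2 its least chord length is $\rho(t)$. Thus a position with chord $z$ satisfies $|z-P(t)|\ge\rho(t)$ for all $t$. We will show that this is the only obstruction to making the first angle small.

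**Statement 1.5.** *Fix $\ell$, $r\ge0$ and unit vectors with $\angle(u_0,v)=\alpha$. Put $z=rv$. Among all positions with these $\ell$ and $u_0$, the largest value of $|z-P(t)|$ is $G_\ell(t;r,\alpha)$. This value is nondecreasing in $\alpha$, and a single position attains it for all $t$.*

***Proof.*** Monotonicity in $\alpha$ is clear from (0.4). If $\nu$ is a unit vector and $\omega=\angle(u_0,\nu)$, then

$$\angle(u_i,\nu)\ge(\omega-\Phi_i)_+,\qquad\angle(v,\nu)\le\min\{\omega+\alpha,\pi\}.$$

So $\langle P(t)-z,\nu\rangle$ is at most the bracket in (0.4), and $|z-P(t)|\le G_\ell(t;r,\alpha)$.

The bracket is nonincreasing for $\omega\ge\pi-\alpha$, so it has a maximizer $\omega\le\pi-\alpha$. For this $\omega$ equality is attained by $v=E(\alpha)$, $\nu=E(-\omega)$, $u_i=E(-\min\{\Phi_i,\omega\})$.

We prove the last claim by induction on $m$. For $t\le1$ the point $P(t)$ is the same in all the positions considered, which settles $m=0$. For $m\ge1$ write $z-\ell_0u_0=r'v'$ with $r'\ge0$, $|v'|=1$. For $t\ge1$ and given $u_1$, the largest distance is $G'_{(\ell_1,\dots,\ell_m)}(t-1;r',\angle(u_1,v'))$. Choose an allowed $u_1$ that maximizes $\angle(u_1,v')$. By monotonicity this choice is optimal for all $t$ at once. The induction hypothesis supplies the remaining directions. □

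**Statement 1.6.** *Let $r\in[\rho,R]$, $r>0$, $\alpha\in[0,\pi]$. Then $\min I(r)\le\alpha$ if and only if some $\ell\in\prod_i[a_i,b_i]$ satisfies*

$$G_\ell(t;r,\alpha)\ge\rho(t)\quad\text{for all }t\in[0,m+1].\tag{1.6}$$

***Proof.*** Suppose a position has chord $z$ of length $r$, and $\alpha_0=\angle(u_0,z)\le\alpha$. Then

$$G_\ell(t;r,\alpha)\ge G_\ell(t;r,\alpha_0)\ge|z-P(t)|\ge\rho(t).$$

For the converse, by Statement 1.5 it suffices to prove the following claim. *If $|z|=r$, $\angle(u_0,z)=\alpha$, and some position with first direction $u_0$ satisfies $|z-P(t)|\ge\rho(t)$ for all $t$, then $\min I(r)\le\alpha$.* The chord of this position need not be $z$.

We use induction on $m$. For $m=0$ we have $I(r)=\{0\}$. Let $m\ge1$, and suppose that $\alpha<\min I(r)$.

For $t\in[0,1]$ let $I_t$ and $R(t)$ refer to the arm $\mathcal A(t)$. Put $z_t=z-t\ell_0u_0$, $r_t=|z_t|$, $\eta_t=\angle(u_0,z_t)$. No position of $\mathcal A(t)$ has first direction $u_0$ and chord $z_t$. Indeed, $t\ell_0+(1-t)[a_0,b_0]\subseteq[a_0,b_0]$, so lengthening the first link of such a position by $t\ell_0$ would give $\alpha\in I(r)$.

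It follows that $\eta_t\notin I_t(r_t)$. Also $r_t>0$, since otherwise $\rho(t)=0$ and $I_t(0)=[0,\pi]$. Thus $\eta_t$ is continuous.

Let $T_-$ be the set of $t\in[0,1]$ for which $I_t(r_t)$ contains a number $\ge\eta_t$. Let $T_+$ be the set for which it contains a number $\le\eta_t$. These sets have the following properties.

- Both are closed, because $\{(t,x,\beta)\mid t\in[0,1],\ \beta\in I_t(x)\}$ is compact.
- They are disjoint, by Statement 1.3 and because $\eta_t\notin I_t(r_t)$.
- Their union is $\{t\mid r_t\le R(t)\}$, by Statement 1.2 and because $r_t\ge\rho(t)$.
- If $r_t=R(t)$, the straight position gives $0\in I_t(r_t)$, so $t\in T_+$.

Therefore $[0,1]\setminus T_-=T_+\cup\{t\mid r_t\ge R(t)\}$ is closed too. Since $0\in T_-$, we get $T_-=[0,1]$. In particular $I_1(r_1)\ne\emptyset$ and $\eta_1<\min I_1(r_1)$.

The first link of $\mathcal A(1)$ has length zero. By (1.2),

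$$I_1(r_1)=\{\eta\in[0,\pi]\mid\operatorname{dist}(\eta,I'(r_1))\le\varphi_1\}.$$

Hence $I'(r_1)\ne\emptyset$ and $\angle(u_1,z_1)\le\eta_1+\varphi_1<\min I'(r_1)$.

On the other hand, the function $\rho(\cdot)$ for $\mathcal A'$ is $t\mapsto\rho(t+1)$. So links $1,\dots,m$ of our position and the point $z_1$ satisfy the hypothesis of the claim for $\mathcal A'$. By induction $\min I'(r_1)\le\angle(u_1,z_1)$, a contradiction. □

It remains to reduce the $m+1$ unknown lengths in (1.6) to one parameter. Regard $\ell$ as the step function $\ell_{\lfloor\tau\rfloor}$ on $[0,m+1)$, and put

$$\sigma(t)=\int_0^t\ell\,d\tau,\qquad\kappa(\tau,\omega)=\cos\big((\omega-\Phi_{\lfloor\tau\rfloor})_+\big).$$

The function $\kappa$ is nondecreasing in $\tau$ and nonincreasing in $\omega$. With $r,\alpha$ fixed and omitted from the notation,

$$G_\ell(t)=\max_\omega U_\ell(t,\omega),\qquad U_\ell(t,\omega)=\int_0^t\ell\,\kappa(\tau,\omega)\,d\tau-r\,c(\omega+\alpha).$$

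Let $\tilde\ell$ be another length vector, with primitive $\tilde\sigma$. Suppose that $\tilde\sigma\le\sigma$ on $[0,t]$, and choose $t'\le t$ with $\sigma(t')=\tilde\sigma(t)$. The measures $\tilde\ell\,d\tau$ on $[0,t]$ and $\ell\,d\tau$ on $[0,t']$ have equal mass. The distribution function of the first nowhere exceeds that of the second. Since $\kappa$ is nondecreasing in $\tau$, summation by parts gives

$$U_{\tilde\ell}(t,\omega)\ge U_\ell(t',\omega)\ \text{ for all }\omega,\qquad\text{so}\quad G_{\tilde\ell}(t)\ge G_\ell(t').\tag{1.7}$$

**Statement 1.7.** *For any $r,\alpha$ and $\ell\in\prod_i[a_i,b_i]$ there is a $\lambda$ such that $G_{\ell(\lambda)}(t)\ge G_\ell(t)$ for all $t$.*

***Proof.*** Let $t_0$ be the largest minimizer of the continuous function $G_\ell$. Each $U_\ell(\cdot,\omega)$ is first nonincreasing and then nondecreasing, so it is quasiconvex. Hence $G_\ell$ is quasiconvex, and it is nonincreasing on $[0,t_0]$.

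**Choice of $\lambda$.** As $\lambda$ increases, $\ell(\lambda)$ moves continuously from $(b_i)$ to $(a_i)$. Take the least $\lambda$ for which $\tilde\ell=\ell(\lambda)$ satisfies $\tilde\sigma(t_0)=\sigma(t_0)$. The differences $\tilde\ell_i-\ell_i$ are first nonpositive and then nonnegative. Since $\tilde\sigma-\sigma$ vanishes at $0$ and $t_0$, we have $\tilde\sigma\le\sigma$ on $[0,t_0]$.

We also have $\tilde\ell\ge\ell$ on $(t_0,m+1)$. Indeed, minimality gives $\lambda\le\lceil t_0\rceil$, so $\tilde\ell_i=b_i$ for $i\ge\lceil t_0\rceil$. If $j<t_0<j+1$ and $\tilde\ell_j<\ell_j$, then $\tilde\ell_j<b_j$, so $\tilde\ell_i=a_i$ for all $i<j$. This would give $\tilde\sigma(t_0)<\sigma(t_0)$, which is false.

**Case $t\le t_0$.** By (1.7), $G_{\tilde\ell}(t)\ge G_\ell(t')\ge G_\ell(t)$.

**Case $t>t_0$.** Choose $t_1\in(t_0,t]$ so that $(t_0,t_1)$ contains no integer. Let $\omega_1$ attain $G_\ell(t_1)$. Then

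$$U_\ell(t_1,\omega_1)=G_\ell(t_1)>G_\ell(t_0)\ge U_\ell(t_0,\omega_1).$$

So $\kappa(\tau,\omega_1)>0$ on $(t_0,t_1)$. By monotonicity, $\kappa(\tau,\omega)>0$ whenever $\tau>t_0$ and $\omega\le\omega_1$.

For $\omega>\omega_1$ we have

$$U_\ell(t,\omega)=U_\ell(t_1,\omega)+\int_{t_1}^t\ell\,\kappa(\tau,\omega)\,d\tau\le U_\ell(t,\omega_1).$$

Thus $G_\ell(t)$ is attained at some $\omega\le\omega_1$. For this $\omega$, (1.7) gives $U_{\tilde\ell}(t_0,\omega)\ge U_\ell(t_0,\omega)$, and $\tilde\ell\kappa\ge\ell\kappa$ on $(t_0,t)$. Adding, we obtain $G_{\tilde\ell}(t)\ge U_{\tilde\ell}(t,\omega)\ge G_\ell(t)$. □

**Statement 1.8.** *For every arm, $I(r)=[\alpha^-(r),\alpha^+(r)]$ if $r\in[\rho,R]$, and $I(r)=\emptyset$ otherwise.*

***Proof.*** Let $r\in[\rho,R]$, $r>0$. By Statements 1.6 and 1.7, the inequality in (0.6) holds exactly when $\alpha\ge\min I(r)$. The rest follows from Statements 1.2–1.4 and the convention for $r=0$. □

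## 2. Proof of Theorem 1

Write $C-A=pv$ and $B-C=qv'$ with unit vectors $v,v'$. If $p$ or $q$ vanishes, take $v=v'$. Then $\psi=\angle(v,v')$ equals $\Psi(C)$.

An admissible line with $B^{(k)}=C$ consists of a position of the backward arm with chord $pv$ and a position of the forward arm with chord $qv'$. All segments are oriented here from $A$ towards $B$. The only condition linking the two positions is that their first directions $u,u'$ make an angle of at most $\varphi_k$.

By (1.1) and Statement 1.8, such a line exists if and only if $p,q$ lie in the stated ranges and there are unit vectors $u,u'$ with

$$\angle(u,v)\in[\alpha^-,\alpha^+],\qquad\angle(u',v')\in[\beta^-,\beta^+],\qquad\angle(u,u')\le\varphi_k.\tag{2.1}$$

**Case $d=2$.** Choose coordinates with $v=E(0)$, $v'=E(\psi)$. The first two conditions say that $u=E(\varepsilon_1\alpha)$ and $u'=E(\psi-\varepsilon_2\beta)$, with $\alpha\in[\alpha^-,\alpha^+]$, $\beta\in[\beta^-,\beta^+]$ and signs $\varepsilon_1,\varepsilon_2$. The third says that $\psi-\varepsilon_1\alpha-\varepsilon_2\beta\in[-\varphi_k,\varphi_k]+2\pi\mathbb Z$. This is (0.8).

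**Case $d\ge3$.** For fixed $\alpha=\angle(u,v)$, the angle $\gamma=\angle(u,v')$ satisfies

$$\cos\gamma=\cos\psi\cos\alpha+\sin\psi\sin\alpha\cos\chi,$$

where $\chi\in[0,\pi]$ can be chosen freely. So $\gamma$ fills the interval $[\,|\psi-\alpha|,\ \pi-|\pi-\psi-\alpha|\,]$. As $\alpha$ runs over $[\alpha^-,\alpha^+]$, these intervals vary continuously, and their union is

$$J=\big[\max\{0,\ \psi-\alpha^+,\ \alpha^--\psi\},\ \min\{\pi,\ \psi+\alpha^+,\ 2\pi-\psi-\alpha^-\}\big].$$

By (1.2), system (2.1) is solvable exactly when $J$ meets $[\beta^--\varphi_k,\beta^++\varphi_k]$. This means that

$$\max\{\psi-\alpha^+,\ \alpha^--\psi\}\le\beta^++\varphi_k,\qquad\beta^--\varphi_k\le\min\{\psi+\alpha^+,\ 2\pi-\psi-\alpha^-\},$$

which is (0.7). □

## 3. Proof of Lemma 1

**Part 1.** Any block of consecutive segments is an arm with $\Phi\le\pi$. All terms of $F(\Phi/2)$ are nonnegative, and they are positive if $\Phi<\pi$. If $\Phi=\pi$, the block is the whole line, and the term with $i=1$ is positive because $n\ge2$. So $\rho>0$ for every block, and the vertices are distinct.

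Both arms at $B^{(k)}$ have $\Phi<\pi$. For such an arm,

$$h:=F(\Phi-\pi/2)=\sum_ia_i\sin(\Phi-\Phi_i)\ge0.$$

Taking $s=\Phi-\pi/2$ in (0.5) gives $\alpha^+(r)\le\Phi-\arcsin(h/r)$. The number $h$ equals $h_k'$ for the backward arm and $h_k$ for the forward arm.

By (2.1), $\Psi(C)\le\alpha^++\varphi_k+\beta^+$, which yields the first inequality in (0.9). The second holds because $h_k'>0$ for $k>1$ and $h_k>0$ for $k<n$.

**Part 2.** Consider either arm, with $r=p$ or $r=q$ respectively. Fix $\delta\in(0,\pi/2)$. Suppose that $\varepsilon=\sum_ia_i<r$ and $b_m\sin\delta\ge r+\varepsilon$. A straight position then has chord length $r$, so $\alpha^-(r)=0$.

We have $F\le\varepsilon$ everywhere. For $s<\Phi-\pi/2-\delta$ we have $F(s)\le\varepsilon-b_m\sin\delta\le-r$. Hence (0.5) gives

$$\alpha^+(r)\ge\Phi-\delta-\arcsin(\varepsilon/r).$$

Since $\Psi(C)<\Theta$, for small $\delta$ and $\varepsilon$ we get $\Psi(C)\le\alpha^++\varphi_k+\beta^+$. By Theorem 1 and Remark 0.2, $C\in\boldsymbol V_k$. □

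## 4. Proof of Theorem 2

Conditions (0.10) for $C=B^{(j)}$, $j=1,\dots,k$, say that the line $A,B^{(1)},\dots,B^{(k)}$ obeys its own length and turn bounds.

Such an initial part extends to an admissible line exactly when the forward arm at $B^{(k)}$ has a position with chord $B-B^{(k)}$ whose first direction is within $\varphi_k$ of $B^{(k)}-B^{(k-1)}$. By (1.2) and Statement 1.8, this is (0.11) for $j=k$. So the conditions of the theorem are sufficient.

They are necessary because every shorter initial part of an admissible line also extends. Finally, for $k<n$ the next vertex of any extension lies in $\boldsymbol T_{k+1}$. □

## 5. On the angle functions in the case of equal bounds

Let $a_i=a>0$, $b_i=b$, $\varphi_i=\varphi>0$ and $n\varphi\le\pi$. Every arm in Theorems 1 and 2 then has $N=m+1\le n$ links, so $N\varphi\le\pi$. For $N=1$ both angle functions vanish. Assume that $N\ge2$, and put

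$$e_j=a\,\frac{\sin(j\varphi/2)}{\sin(\varphi/2)},\qquad j=0,\dots,N.$$

This is the chord length of $j$ fully bent links of length $a$. It increases with $j$.

### 5.1. The lower function

**Statement 5.1.** *We have $\rho=e_N$, and for $r\in[e_N,Nb]$*

$$\alpha^-(r)=\max_{1\le j\le N-1}\left[\arccos\min\Big\{1,\ \frac{r^2+e_j^2-e_{N-j}^2}{2re_j}\Big\}-\frac{(j-1)\varphi}2\right].\tag{5.1}$$

***Proof.*** **The function $\rho(t)$.** Put $Z(t)=a\sum_i(1-w_i(t))E(i\varphi)$. This function is affine between integers, and $Z(j)=e_{N-j}E((j+m)\varphi/2)$. So for $t\in[j,j+1]$ we can write

$$Z(t)=|Z(t)|E(s_t),\qquad(j+m)\varphi/2\le s_t\le(j+1+m)\varphi/2.$$

For $j\le i\le m$ this gives $|i\varphi-s_t|\le N\varphi/2\le\pi/2$. Hence $F(t,s_t)=|Z(t)|$. Since $Z(t)$ is a chord of $\mathcal A(t)$, Statement 1.2 yields $\rho(t)=|Z(t)|$. For $j\le t'\le t$ we also have $\rho(t')\ge F(t',s_t)\ge F(t,s_t)$. Thus $\rho(t)$ is nonincreasing and independent of $b$, and $\rho=e_N$.

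**Reduction to $b=a$.** If $r\ge Na$, both sides of (5.1) vanish: the arm can be straight, and $e_j+e_{N-j}\le r$. Let $r\le Na$. If some $\ell$ satisfies (1.6), then so does $\tilde\ell=(a,\dots,a)$, because (1.7) gives

$$G_{\tilde\ell}(t)\ge G_\ell(t')\ge\rho(t')\ge\rho(t).$$

By Statement 1.6 we may therefore assume that $b=a$. Put

$$Y_j=a\sum_{i<j}E(-i\varphi)=e_jE\big(-(j-1)\varphi/2\big).$$

**Lower bound.** Take a planar position with $u_0=E(0)$ and chord $z$, $|z|=r$. Fix $j\in\{1,\dots,m\}$, put $s=(j+m)\varphi/2$, and let $\nu=\nu(s)$ be as in (1.3). After reflecting the position if necessary, $\nu=E(\beta)$ with $0\le\beta\le s$. For $i<j$,

$$\angle(u_i,\nu)\le\min\{\beta+i\varphi,\ s-i\varphi\}\le\min\{\beta+i\varphi,\ 2\pi-\beta-i\varphi\}=\angle(E(-i\varphi),\nu).$$

Consequently

$$|z-Y_j|\ge\langle z-Y_j,\nu\rangle\ge a\sum_{i\ge j}\cos(i\varphi-s)=e_{N-j}.$$

By the law of cosines, $\angle(z,Y_j)$ is at least the arccosine in (5.1). Since $\angle(z,Y_j)\le\angle(z,u_0)+(j-1)\varphi/2$, the lower bound follows.

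**Upper bound.** Let $\alpha$ be the right side of (5.1), and let $z=rE(\alpha)$. Since $r\ge e_{N-j}$, we have $0\le\alpha<\pi/2$. So $\angle(z,Y_j)=\alpha+(j-1)\varphi/2$, and $|z-Y_j|\ge e_{N-j}$ for $1\le j\le N-1$. This inequality also holds for $j=0$ and $j=N$.

For the position $u_i=E(-i\varphi)$ we have $P(j)=Y_j$. On each $[j,j+1]$ both $P(t)$ and $Z(t)$ move along straight lines with speed $a$. Hence $|z-P(t)|^2-|Z(t)|^2$ is affine there. It is nonnegative at integers, so $|z-P(t)|\ge\rho(t)$ for all $t$. Statements 1.5 and 1.6 give $\alpha^-(r)\le\alpha$. □

### 5.2. The upper function

For $\omega\in[0,\Phi+\pi/2]$ consider the planar positions

$$u_i=E(\min\{i\varphi,\omega\}),\qquad\ell_i=\begin{cases}b,&\omega-i\varphi<\pi/2,\\ \text{any number in }[a,b],&\omega-i\varphi=\pi/2,\\ a,&\omega-i\varphi>\pi/2.\end{cases}\tag{5.2}$$

Their chords form a connected curve. It consists of $O(N)$ circular arcs, along which the straight end of the arm rotates, and line segments, along which one link shrinks.

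**Statement 5.2.** *This curve is $\{rE(\alpha^+(r))\mid e_N\le r\le Nb\}$.*

***Proof.*** The curve joins chords of lengths $Nb$ and $e_N$, so every $r$ occurs. Let $rE(\alpha)$, $\alpha\in[0,\Phi]$, be the chord of a position (5.2). Then $\alpha\le\alpha^+(r)$. If $\omega=0$, then $r=R$, which forces a straight position, so equality holds.

Let $\omega>0$ and $s=\omega-\pi$. For each $i$ we have $c(i\varphi-s)=\langle u_i,E(s)\rangle$, and the lengths (5.2) attain the minima in (0.3). Hence $F(s)=r\cos(\alpha-s)$.

Since $\ell_0>0$, we have $\alpha<\omega$. We also have $\alpha\ge s$. This is clear for $\omega\le\pi$. For $\omega>\pi$ the arm is fully bent and the $\ell_i$ are nondecreasing, so $\alpha\ge\Phi/2\ge\Phi-\pi/2\ge s$.

Thus $0\le\alpha-s<\pi$ and $F(s)>-r$. Formula (0.5) now gives $\alpha^+(r)\le s+(\alpha-s)=\alpha$. □

## 6. Conclusion

The paper establishes the following.

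1. For arbitrary individual turn bounds and two-sided length bounds, the region of every vertex is determined exactly in every dimension $d\ge2$ (Theorem 1). No condition such as $n\varphi<\pi$ is needed.

2. The containment theorems of [1, 2] hold with the explicit gain (0.9). Their region is the limit of the region of each vertex as the length bounds are removed (Lemma 1).

3. All admissible lines can be generated one vertex at a time, and every permitted choice can be completed (Theorem 2).

4. For equal bounds with $n\varphi\le\pi$, the angle functions are given by the elementary formula (5.1) and by the curve of arcs and segments (5.2).
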